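\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cond}{cond}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Finite-Sample Wilks Inequality for Comparing Normal Correlation Matrices in Balanced Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

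\begin{abstract}
The null distributions of the usual statistics for comparing correlation matrices depend on the unknown correlations. The tests are therefore calibrated asymptotically and are often liberal in small samples. We show that a simple factor guarantees the level for normal data in balanced designs. For two independent $d$-variate normal samples of equal size $n\ge d+3$, multiply the likelihood ratio statistic for equal correlation matrices by $(n-d-2)/n$. Comparing the product with the usual $\chi^2_{d(d-1)/2}$ quantile gives a test of level $\alpha$, for every $\alpha\le 0.15$ and every nonsingular correlation matrix. The number $n-d-2$ cannot be raised by more than two without losing this property, and for fixed $d$ the test is asymptotically equivalent to the uncorrected one. The bound extends to a class of curved and possibly singular hypotheses about normal covariance matrices that is defined by reflection symmetries. This class includes Hotelling's problem of comparing two dependent correlations with a common variable. The proof combines a Borsuk--Ulam decomposition of the Wishart distribution with a matrix inequality and Stein's equation for the chi-square law.
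\end{abstract}

\section{Motivation and Introduction}

Two populations can have the same dependence structure although their variances differ. One then wants to compare correlation matrices rather than covariance matrices. For normal data, the comparison of covariance matrices rests on a statistic whose null distribution is free of parameters (Box, 1949). This is lost for correlation matrices, because rescaling the variables does not remove the common correlation matrix from the problem. The tests of Kullback (1967), Jennrich (1970), Manly and Rayner (1987) and Larntz and Perlman (1988) are consequently justified by limit theorems, as are the later analyses of Gupta et al.\ (2013) and Kuketayev (2026). The same difficulty arises within one sample, when two variables are compared through their correlations with a third. The test of Hotelling (1940) is exact only for a conditional version of this hypothesis, and the modifications of Williams (1959) and Steiger (1980) are approximate.

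Sattler and Pauly (2022) developed asymptotic tests for all linear hypotheses about the correlation matrices of several groups, assuming finite fourth moments. Much of their work concerns small samples, where the tests tend to be liberal even for normal data. Their remedies are a bootstrap, a second-order Taylor approximation, and a factor $(N-3)/N$ taken over from the theory of Fisher's $z$, where $N$ is the total sample size. The last device helps in their simulations but comes without a guarantee. This raises the question of the present paper. Is there an explicit factor for which the ordinary $\chi^2$ critical value holds the level in finite samples, whatever the unknown correlations are?

General methods for finite-sample validity do not answer it. One may bound the likelihood ratio statistic by Box's statistic at the true scales, but this adds $d$ degrees of freedom. Universal inference (Wasserman et al., 2020) also stays conservative in the limit. Maximizing a $p$-value over the nuisance parameters (Berger and Boos, 1994; Dufour, 2006) requires the null distribution throughout a set of dimension $d(d-1)/2$. The curvature bounds of Andrews and Mikusheva (2016) concern a normal mean with known covariance, and they enlarge the critical value according to the curvature of the hypothesis.

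We give a positive answer for two normal samples of equal size $n\ge d+3$. If $\Lambda$ is the usual likelihood ratio statistic for equal correlation matrices and $p_u=d(d-1)/2$, then under the null hypothesis
\[
\Prob\Big(\frac{n-d-2}{n}\,\Lambda>x\Big)\le \Prob\big(\chi^2_{p_u}>x\big)\qquad\text{for all }x\ge\max(p_u,2).
\]
Thus, in the range used for testing, Wilks' limit theorem holds as an inequality with the correct degrees of freedom and no remainder term. We know of no earlier closed-form critical value for this problem that is both valid in finite samples and asymptotically exact for general $d$. The inequality is a special case of Theorem~\ref{main}, which applies to all hypotheses with a certain reflection symmetry, including Hotelling's.

The idea comes from the waist inequality of Gromov (2003); see also Memarian (2011) and Klartag (2017). The closest result is due to Akopyan and Karasev (2020, Section~4). They show that, for a radially symmetric measure, the zero set of an odd map has Euclidean neighbourhoods at least as heavy as those of a linear subspace of the corresponding codimension. In our problem the odd map is the difference of the two correlation matrices. Their theorem does not apply, because the Wishart law is not radial and the likelihood ratio is not a Euclidean distance. We adapt their topological argument and replace the distance estimate by an inequality for the likelihood ratio itself.

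Section~\ref{model} introduces the model and the hypotheses, and Section~\ref{bounds} states the bound and its sharpness. The three ingredients of the proof are presented in Section~\ref{needles}. Section~\ref{combined} treats large samples and non-normal data. The proofs are collected in the appendix.

\section{Statistical Model and Hypotheses}\label{model}

We observe independent $d$-variate normal vectors $X_{ik}$, where $i=1,\dots,a$ is the group and $k=1,\dots,n_i$ the individual. Group $i$ has an unknown mean, covariance matrix $V_i$ and correlation matrix $R_i$. The vector $r_i\in\R^{p_u}$ lists the entries of $R_i$ above the diagonal, and hats denote empirical versions. We assume
\begin{itemize}
\item[(A1)] $V_i$ is positive definite and $\nu_i:=n_i-d-2\ge1$, for $i=1,\dots,a$.
\end{itemize}
Let $W_i=\sum_k(X_{ik}-\overline X_i)(X_{ik}-\overline X_i)^\top$. We regard $W=\bigoplus_iW_i$ and $V=\bigoplus_iV_i$ as elements of the cone $\cP$ of positive definite block-diagonal matrices with $a$ blocks of size $d$. For block-diagonal $A=\bigoplus_i A_i$ put
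\[
\tau(A)=\sum_{i}\nu_i\tr A_i,\qquad\text{and for }A\in\cP,\qquad \ell(A)=\sum_{i}\nu_i\log\det A_i .
\]
The function $\ell$ is strictly concave, and the Wishart density of $W$ is proportional to
\begin{equation}\label{wishart}
\exp\big\{\tfrac12\ell(W)-\tfrac12\tr(V^{-1}W)\big\},\qquad W\in\cP .
\end{equation}

A \emph{reflection} $J$ consists of a permutation $\sigma$ of the groups and $d\times d$ matrices $J_1,\dots,J_a$ such that
\[
\sigma^2=\mathrm{id},\qquad n_{\sigma(i)}=n_i,\qquad J_iJ_{\sigma(i)}=I_d .
\]
It acts on symmetric block-diagonal matrices as the linear involution $A^J=\bigoplus_iJ_iA_{\sigma(i)}J_i^\top$. We write $A_J=(A+A^J)/2$. For $A\in\cP$ and symmetric block-diagonal $B$, the definitions give
\begin{equation}\label{invariance}
\ell(A^J)=\ell(A),\qquad \tau\big((A^J)^{-1}B^J\big)=\tau(A^{-1}B),
\end{equation}
and the second identity also holds with $\tr$ in place of $\tau$.

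We call a hypothesis $\cH\subset\cP$ \emph{reflective of degree $m\ge1$} if there are a set $\cJ$ of reflections and a continuous map $f:\cP\to\R^m$ such that
\begin{itemize}
\item[(R1)] $f(A^J)=-f(A)$ for all $A\in\cP$ and $J\in\cJ$;
\item[(R2)] $\cH=\{A:f(A)=0\}$, and every $A\in\cH$ satisfies $A^J=A$ for some $J\in\cJ$.
\end{itemize}
So $\cH$ is a union of group symmetry models in the sense of Andersson (1975), and it is unknown which symmetry holds. No smoothness of $f$ is required. In the following examples, $D$ ranges over the diagonal matrices with positive diagonal.

\medskip\noindent
(a) \textbf{Testing equality of two correlation matrices:} For $a=2$, $d\ge2$ and $n_1=n_2$, consider
\[
\cH:\ R_1=R_2 .
\]
Take $f=r_1-r_2$, let $\sigma$ exchange the groups, and let $J_1=D$, $J_2=D^{-1}$. The degree is $m=p_u$. In a $2\times b$ layout with equal cell sizes within each of the $b$ strata, equality in all strata is reflective of degree $bp_u$.

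\medskip\noindent
(b) \textbf{Testing equality of dependent correlations:} For $a=1$, $d\ge3$ and $R_1=(\rho_{jk})$, consider
\[
\cH:\ \rho_{1j}=\rho_{2j}\quad\text{for }j=3,\dots,d .
\]
Take $f=(\rho_{1j}-\rho_{2j})_{j\ge3}$ and the maps $(x_1,x_2,x_3,\dots)\mapsto(cx_2,x_1/c,x_3,\dots)$ with $c>0$. The degree is $m=d-2$. The case $d=3$ is Hotelling's problem.

\medskip\noindent
(c) \textbf{Testing for a symmetric correlation pattern:} Let $a=1$, $d\ge3$, and let $\pi\ne\mathrm{id}$ be a permutation of the variables with $\pi^2=\mathrm{id}$, for instance the exchange of left and right electrodes. Consider
\[
\cH:\ \rho_{jk}=\rho_{\pi(j)\pi(k)}\quad\text{for all }j,k ,
\]
with unrestricted variances. The reflections are $DP_\pi D^{-1}$, where $P_\pi$ is the permutation matrix. The map $f$ has one difference for each two-element orbit of $\pi$ on the unordered pairs $\{j,k\}$, and $m$ is the number of these orbits.

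\medskip\noindent
(d) \textbf{Testing equality of other invariants:} Let $a=2$ and $n_1=n_2$. Let $\mathcal G$ be a group of invertible matrices, and let $g$ be a continuous $\R^m$-valued map with $g(A)=g(B)$ if and only if $A=\Gamma B\Gamma^\top$ for some $\Gamma\in\mathcal G$. Then $g(V_1)=g(V_2)$ is reflective of degree $m$, with $f=g(V_1)-g(V_2)$, $J_1=\Gamma$ and $J_2=\Gamma^{-1}$. Scalar matrices give proportionality of the covariance matrices, with $m=d(d+1)/2-1$. Block-diagonal matrices with block sizes $d_1,d_2$ give equality of the canonical correlations, with $m=\min(d_1,d_2)$. Here the null set has singular points, where canonical correlations vanish or coincide.

\section{Finite-sample bounds regarding the likelihood ratio}\label{bounds}

Put $S_i=W_i/n_i$ and $\Delta(S_i,V_i)=\tr(V_i^{-1}S_i)-\log\det(V_i^{-1}S_i)-d\ge0$. The usual likelihood ratio statistic and its corrected version are
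\[
\Lambda=\inf_{V\in\cH}\sum_in_i\Delta(S_i,V_i),\qquad L=\inf_{V\in\cH}\sum_i\nu_i\Delta(S_i,V_i).
\]
They satisfy
\begin{equation}\label{sandwich}
\Big(1-\frac{d+2}{\min_in_i}\Big)\Lambda\le L\le\Lambda ,
\end{equation}
with equality on the left if all $n_i$ are equal. If $V^J=V$ and $S=\bigoplus_iS_i$, then $\tau(V^{-1}S)=\tau(V^{-1}S_J)$ by \eqref{invariance}. The minimum in $L$ over all such $V$ is therefore attained at $V=S_J$. For a reflective hypothesis this gives
\begin{equation}\label{Ldef}
L=L(W)=\inf_{J\in\cJ}s_J(W),\qquad s_J(A):=\ell(A_J)-\ell(A)\ge0 .
\end{equation}

\begin{theorem}\label{main}
Assume normal data with (A1), and let $\cH$ be reflective of degree $m$. Then for every $V\in\cH$,
\[
\Prob_V(L>x)\le\Prob(\chi^2_m>x)\qquad\text{for all }x\ge\max(m,2).
\]
In particular, the test $\varphi_L=\ind\{L>\chi^2_{m;1-\alpha}\}$ has level $\alpha$ for every $\alpha\le0.15$.
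\end{theorem}

The bound involves neither the curvature of $\cH$ nor the conditioning of $V$. In examples (a) and (b) it takes the following explicit forms.

\begin{corollary}\label{twosample}
For two independent nonsingular normal samples of equal size $n\ge d+3$, let
\[
\lambda=\inf_D\Big\{2\log\det\frac{\widehat R_1+D\widehat R_2D}{2}-\log\det\widehat R_1-\log\det(D\widehat R_2D)\Big\}.
\]
If $R_1=R_2$ and $\alpha\le0.15$, then $\Prob\big((n-d-2)\lambda>\chi^2_{p_u;1-\alpha}\big)\le\alpha$.
\end{corollary}

For $d=2$ one has $\lambda=4\log\cosh\{(z_1-z_2)/2\}$, where $z_i$ is Fisher's $z$ in group $i$; the likelihood ratio in this case goes back to Brandner (1933). To leading order the statistic is $(n-4)(z_1-z_2)^2/2$, compared with the customary $(n-3)(z_1-z_2)^2/2$.

\begin{corollary}\label{hotelling}
For one nonsingular normal sample of size $n\ge d+3$, $d\ge3$, write $\widehat R=(\widehat\rho_{jk})$ and $\widehat R^{-1}=(\omega_{jk})$, and let
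\[
L=(n-d-2)\log\min_{c>0}\ \frac14\big(1-2c\widehat\rho_{12}+c^2\big)\Big(\omega_{11}-\frac{2\omega_{12}}{c}+\frac{\omega_{22}}{c^2}\Big).
\]
If $\rho_{1j}=\rho_{2j}$ for $j=3,\dots,d$ and $\alpha\le0.15$, then $\Prob(L>\chi^2_{d-2;1-\alpha})\le\alpha$.
\end{corollary}

The next result shows that the factor is optimal up to two observations. It also shows that some restriction on the hypothesis is necessary.

\begin{theorem}\label{sharp}
\begin{itemize}
\item[(a)] In Corollary~\ref{twosample}, let $d\ge2$ and $R_1=R_2=I_d$. For every $c>n-d$,
\[
\Prob(c\lambda>x)\big/\Prob(\chi^2_{p_u}>x)\longrightarrow\infty\qquad(x\to\infty).
\]
\item[(b)] Take $a$ bivariate normal groups of fixed size $n\ge5$, each with correlation $\rho_0\in(0,1)$. Let $\Lambda$ be the likelihood ratio statistic for the single linear constraint $a^{-1}\sum_ir_i=\rho_0$. Then $\Lambda\to\infty$ in probability as $a\to\infty$. Hence no positive factor depending only on $n$ and $d$ gives a $\chi^2$ bound for all linear hypotheses about correlation matrices.
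\end{itemize}
\end{theorem}

In the two-sample problem, $\Lambda=n\lambda$ and $N=2n$. By part (a), neither $\Lambda$ nor $\Lambda(N-3)/N$ holds all small levels, in any dimension $d\ge2$.

\begin{remark}
The guarantee refers to the global infimum in \eqref{Ldef}. In Corollary~\ref{hotelling} this is found from the roots of a quartic. In Corollary~\ref{twosample} it is a smooth minimization over $d$ variables, and we do not claim that every local minimum is global.
\end{remark}

\section{Reduction to needles}\label{needles}

Given the part of $W$ that is even under the true reflection, the odd part has a symmetric log-concave density, and $f$ is an odd function of it. We approximate this law by mixtures of measures of dimension at most $m$ whose modes lie on $\cH$. Each of these measures is then compared with $\chi^2_m$.

For a measure $\mu$ on $\R^q$, let $\check\mu$ be its image under $y\mapsto-y$. Sets of probability measures carry the weak topology.

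\begin{theorem}\label{decomposition}
Let $K\subset\R^q$ be a compact convex set with $K=-K$, and let $\cM$ be a compact set of probability measures on $K$. Assume that $\cM$ is closed under $\mu\mapsto\check\mu$ and under multiplication of $\mu$ by positive affine functions with $\mu$-integral one. Let $F:\cM\to\R^m$ be continuous with $F(\check\mu)=-F(\mu)$, and let $\mu_*\in\cM$ satisfy $\check\mu_*=\mu_*$. Then
\[
\mu_*=\int\mu\,\Pi(d\mu)
\]
for a probability measure $\Pi$ on $\cM$ such that $\Pi$-almost every $\mu$ satisfies $F(\mu)=0$ and is supported on an affine subspace of dimension at most $m$.
\end{theorem}

This is a variant of Gromov's decomposition. The topological step follows Akopyan and Karasev (2020, proof of Theorem~4.1). We split measures by affine weights instead of hyperplanes, an idea borrowed from the stochastic localization of Eldan (2013), which allows a short complete proof.

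A bound by the Euclidean distance to the mode would leave cubic error terms. The following inequality accounts for these terms exactly. It uses that the mode, as a point of $\cH$, is fixed by a reflection of its own, which is in general not the true one.

\begin{lemma}\label{ray}
Let $J$ be a reflection and let $A_0\in\cP$ satisfy $A_0^J=A_0$. For $A\in\cP$ put $s(A)=s_J(A)$ and
\[
\dot s(A)=\frac{d}{dt}s\big(A_0+t(A-A_0)\big)\Big|_{t=1},\qquad G(A)=\tfrac12\tau\big(A_0^{-1}A+A^{-1}A_0-2I\big).
\]
Then $|\dot s(A)-2s(A)|\le2\{G(A)-s(A)\}$.
\end{lemma}

A \emph{needle} for $\cH$ is a probability measure on a compact convex set $\cQ\subset\cP$ of dimension at most $m$ with the following two properties. Its density on $\cQ$, with respect to Lebesgue measure on the affine hull, is $e^{\ell/2}\phi$ with $\phi$ positive, smooth and log-concave. This density attains its maximum over $\cQ$ at a point of $\cH$. Point masses in $\cH$ count as needles.

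\begin{lemma}\label{needle}
Let $\cH$ be reflective of degree $m$. Every needle $\eta$ for $\cH$ satisfies $\eta(L>x)\le\Prob(\chi^2_m>x)$ for $x\ge\max(m,2)$.
\end{lemma}

\section{Combined tests for normal and non-normal data}\label{combined}

The test $\varphi_L$ relies on normality. It can be combined with a robust test at no asymptotic cost under normality. In examples (a)--(c) the hypothesis reads $Cr=0$, where $r=(r_1^\top,\dots,r_a^\top)^\top$ and $C$ has full row rank $m$. Let $d$ and $a$ be fixed, and let $n_i/N\to\kappa_i>0$ as $N=\sum_in_i\to\infty$. For independent groups of i.i.d.\ observations with finite fourth moments, Sattler and Pauly (2022, Section~3) show that $\sqrt N(\widehat r-r)$ is asymptotically $\mathcal N(0,\Upsilon)$ and that $\Upsilon$ has a consistent estimator $\widehat\Upsilon$. If $\Upsilon$ is positive definite, their Wald-type test
\[
\varphi_{WTS}=\ind\big\{N(C\widehat r)^\top(C\widehat\Upsilon C^\top)^+C\widehat r>\chi^2_{m;1-\alpha}\big\}
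\]
thus has asymptotic level $\alpha$. We set $\varphi_L=0$ if $W$ is singular.

\begin{corollary}\label{robust}
In this setting let $\alpha\le0.15$.
\begin{itemize}
\item[(a)] For nonsingular normal data, under a fixed null distribution and under contiguous alternatives, $\varphi_L$, $\varphi_{WTS}$ and the uncorrected likelihood ratio test agree with probability tending to one. In particular, the null rejection probability of $\varphi_L$ tends to $\alpha$.
\item[(b)] The test $\varphi_L\varphi_{WTS}$ has level $\alpha$ for normal data at all sample sizes satisfying (A1). It has asymptotic level at most $\alpha$ for all distributions with finite fourth moments and positive definite $\Upsilon$.
\end{itemize}
\end{corollary}

For non-normal data the combined test may be conservative.

\section{Conclusion \& Outlook}

For reflective hypotheses about normal covariance matrices, replacing $n_i$ by $n_i-d-2$ in the likelihood ratio statistic makes the $\chi^2$ critical value valid in finite samples, at all levels up to $0.15$. This gives tests with a guaranteed level for two correlation matrices in balanced designs and for Hotelling's problem. For fixed $d$ they lose no local asymptotic power.

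Two cases remain open. The first is the comparison of two groups of unequal sizes $n_1>n_2$. Discarding $n_1-n_2$ observations gives a valid test, but its asymptotic efficiency is only $N/(2n_1)$. The second is the homogeneity of three or more correlation matrices, for which Theorem~\ref{main} gives only pairwise tests, to be combined by Holm's method. In both cases there is no reflection that makes the whole problem odd. It is natural to ask whether the inequality nevertheless holds there. The counterexample in Theorem~\ref{sharp}(b) does not exclude this.

\appendix
\part*{Appendix}
\section{Proofs from the main paper}

\begin{proof}[Proof of Theorem~\ref{decomposition}]
Oddness gives $F(\mu_*)=0$. If $q\le m$ or $K$ is a point, take for $\Pi$ the point mass at $\mu_*$. Otherwise put $\delta=1/(2\diam K)$, and let $b(\mu)$ denote the barycentre of $\mu$. Fix $j\ge1$. Let $E_1,\dots,E_T$ be a list in which every $(m+1)$-dimensional coordinate subspace of $\R^q$ occurs $j$ times.

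\emph{Step 1: a tree of measures.} Consider the binary tree whose vertices are the words $v$ over $\{0,1\}$ of length $|v|\le T$. A labelling $\theta$ assigns a unit vector $\theta_v\in E_{|v|}$ to each vertex other than the root, subject to $\theta_{u1}=-\theta_{u0}$. Attach $\mu_*$ to the root. For a child $v$ of $u$ define
\[
\mu_v(dy)=\big(1+\delta\langle\theta_v,y-b(\mu_u)\rangle\big)\,\mu_u(dy).
\]
The weight lies in $[\frac12,\frac32]$ and has integral one, so $\mu_v\in\cM$. Moreover $\mu_u=(\mu_{u0}+\mu_{u1})/2$. Each $\mu_v$ depends continuously on $\theta$, and only through the labels on the path to $v$. Since $\mu_*$ is symmetric, induction shows that replacing $\theta$ by $-\theta$ replaces every $\mu_v$ by $\check\mu_v$.

\emph{Step 2: some labelling has $F(\mu_v)=0$ at all leaves.} Let $\mathcal X$ be the set of pairs $(w,\theta)$, where $w$ is a unit vector in $\R^{m+1}$ and $\theta$ is a labelling. It is a product of $2^T$ spheres of dimension $m$. Let $\mathcal Y$ be the space of families $(z_v)$ of vectors in $\R^m$ indexed by the leaves. Both have dimension $m2^T$.

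Let $\mathcal T$ be the product of $\{\pm1\}$ with the automorphism group of the rooted tree. It has order $2\cdot2^{2^T-1}=2^{2^T}$. An element $(\epsilon,g)$ acts by
\[
(w,\theta)\mapsto\big(\epsilon w,(\epsilon\theta_{g^{-1}v})_v\big),\qquad (z_v)_v\mapsto(\epsilon z_{g^{-1}v})_v .
\]
The action on $\mathcal X$ is free. Indeed, an element with a fixed point has $\epsilon=1$ because $w\neq0$. If also $g\ne\mathrm{id}$, then $g$ exchanges the two children of some vertex, and these carry different labels. By Step~1, the map $\Phi(w,\theta)=(F(\mu_v))_v$ from $\mathcal X$ to $\mathcal Y$ is continuous and equivariant.

Choose linear surjections $\pi_0:\R^{m+1}\to\R^m$ and $\pi_t:E_t\to\R^m$. A second equivariant map is
\[
\Phi_0(w,\theta)_v=\pi_0w+\sum_{t=1}^T\pi_t\theta_{v_1\cdots v_t},\qquad v=v_1\cdots v_T .
\]
It is the composition of $(w,\theta)\mapsto\big(\pi_0w,(\pi_{|u|+1}\theta_{u0})_{|u|<T}\big)$ with an invertible linear map, namely the expansion in the Haar basis on the leaves. So $\Phi_0$ vanishes exactly when each of the $2^T$ unit vectors is one of the two unit vectors in the kernel of its surjection. These $2^{2^T}$ zeros are nondegenerate, and by freeness they form a single orbit.

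Equivariant maps are sections of the vector bundle $(\mathcal X\times\mathcal Y)/\mathcal T$ over the closed manifold $\mathcal X/\mathcal T$, whose rank equals the dimension of the base. The section $\Phi_0$ has exactly one zero, and it is transversal. Hence the top Stiefel--Whitney number of the bundle is $1$, and every continuous section has a zero (Milnor and Stasheff, 1974). Fix a labelling at which $\Phi$ vanishes.

\emph{Step 3: the leaves are thin.} Follow a uniformly random path from the root, and let $\mu^{(t)}$ be the measure at level $t$. For a subspace $E$ put
\[
e_E(\mu)=\min_{\xi\in E,\,|\xi|=1}\xi^\top\Cov(\mu)\,\xi .
\]
This is a continuous concave function of $\mu$, so $\E\,e_E(\mu^{(t)})$ is nonincreasing in $t$. The barycentres form a martingale in $K$. For a child $v$ of $u$ we have $b(\mu_v)-b(\mu_u)=\delta\Cov(\mu_u)\theta_v$, and this vector has norm at least $\delta\,e_{E_{|v|}}(\mu_u)$. Orthogonality of the increments and Jensen's inequality give, for each coordinate subspace $E$ of dimension $m+1$,
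\[
j\,\delta^2\big(\E\,e_E(\mu^{(T)})\big)^2\le\delta^2\sum_{t=1}^T\big(\E\,e_{E_t}(\mu^{(t-1)})\big)^2\le(\diam K)^2 .
\]

Let $\Pi_j$ be the law of $\mu^{(T)}$. It has mean $\mu_*$ and is concentrated on the closed set $\{F=0\}$. As $\cM$ is compact, a subsequence converges to some $\Pi$ with the same two properties, and $\int e_E\,d\Pi=0$ for all such $E$. So, for $\Pi$-almost every $\mu$, all principal minors of order $m+1$ of $\Cov(\mu)$ vanish. This positive semidefinite matrix then has rank at most $m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{ray}]
Since $(A_0+t(A-A_0))_J=A_0+t(A_J-A_0)$, differentiation gives
\[
\dot s(A)=\tau(A^{-1}A_0)-\tau(A_J^{-1}A_0).
\]
By \eqref{invariance}, $\tau(A_0^{-1}A)=\tau(A_0^{-1}A_J)$. Therefore
\begin{equation}\label{Gsplit}
2G(A)=\dot s(A)+2G(A_J).
\end{equation}
As $G\ge0$, we get $\dot s\le2G$, which is the inequality $\dot s-2s\le2(G-s)$. By \eqref{Gsplit}, the other inequality $2s-\dot s\le2(G-s)$ is equivalent to
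\begin{equation}\label{goal}
\dot s(A)+G(A_J)-2s(A)\ge0 .
\end{equation}

Define symmetric block-diagonal matrices $U$ and $P$ by
\[
A=A_J^{1/2}(I+U)A_J^{1/2},\qquad A_0=A_J^{1/2}PA_J^{1/2}.
\]
Then $P$ is positive definite and $A^J=A_J^{1/2}(I-U)A_J^{1/2}$. Both $I+U$ and $I-U$ are positive definite, so $H=-\log(I-U^2)$ is well defined and positive semidefinite. By \eqref{invariance},
\[
2s(A)=2\ell(A_J)-\ell(A)-\ell(A^J)=\tau(H).
\]
Also by \eqref{invariance}, $\tau(A^{-1}A_0)=\tau((A^J)^{-1}A_0)$. Averaging the two expressions shows that both equal $\tau((I-U^2)^{-1}P)=\tau(e^HP)$. Hence
\[
\dot s(A)=\tau\big((e^H-I)P\big)\ge\tau\big((H+\tfrac12H^2)P\big).
\]
Finally, $G(A_J)=\frac12\tau(P+P^{-1}-2I)$. With the symmetric matrix $Z=H+I-P^{-1}$, the left side of \eqref{goal} is thus at least
\[
\tfrac12\tau(H^2P)+\tau\big(H(P-I)\big)+\tfrac12\tau(P+P^{-1}-2I)=\tfrac12\tau(ZPZ)\ge0 .\qedhere
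\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{needle}]
Put $\alpha=\Prob(\chi^2_m>x)$.

\emph{Step 1: a solution of Stein's equation.} We use the classical equation for the $\chi^2$ law (Diaconis and Zabell, 1991). Let $p$ be the density of $\chi^2_m$ and define
\[
h(s)=\begin{cases}\displaystyle\frac{\alpha\,\Prob(\chi^2_m\le s)}{2sp(s)}=\frac\alpha2\int_0^1u^{m/2-1}e^{s(1-u)/2}\,du,&0\le s\le x,\\[3mm]
\displaystyle\frac{(1-\alpha)\Prob(\chi^2_m> s)}{2sp(s)}=\frac{1-\alpha}2\int_0^\infty(1+u)^{m/2-1}e^{-su/2}\,du,&s\ge x,\end{cases}
\]
where the integral gives the value at $s=0$. The function $h$ is positive and continuous, and it is smooth on either side of $x$. Since $(2sp(s))'=(m-s)p(s)$,
\begin{equation}\label{stein}
2sh'(s)+(m-s)h(s)=\alpha-\ind\{s>x\},\qquad s\ne x .
\end{equation}
We claim that
\begin{equation}\label{slope}
|h'(s)|\le h(s)/2,\qquad s\neq x .
\end{equation}
For $s<x$ this is clear from the first integral. For $s>x$, the quantity $-2h'(s)/h(s)$ is the mean of the density on $(0,\infty)$ proportional to $(1+u)^{m/2-1}e^{-su/2}$. Because $s\ge\max(m,2)$, the logarithmic derivative of this density satisfies
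\[
\frac{m/2-1}{1+u}-\frac s2\le-1 .
\]
The density is therefore stochastically smaller than the standard exponential density, and its mean lies in $(0,1]$.

\emph{Step 2: integration along rays.} Let $\varrho=e^{\ell/2}\phi$ be the density of $\eta$, let $A_0\in\cH$ be its maximizer, and let $m'=\dim\cQ\le m$. By (R2) there is $J\in\cJ$ with $A_0^J=A_0$. We use the notation of Lemma~\ref{ray} for this $J$. If $m'=0$, the claim follows from $L(A_0)=0$.

Otherwise consider a ray $A_t=A_0+t\xi$, $0\le t\le t_\xi$, where $t_\xi>0$ is the point at which it leaves $\cQ$. The derivative of $\log\varrho(A_t)$ at $t=0$ is not positive, and $\log\phi$ is concave. Hence
\[
t\,\frac{d}{dt}\log\varrho(A_t)\le\frac t2\big\{\tau(A_t^{-1}\xi)-\tau(A_0^{-1}\xi)\big\}=-G(A_t).
\]
Moreover $t\frac d{dt}s(A_t)=\dot s(A_t)$. The analytic function $t\mapsto s(A_t)$ vanishes at $0$, so it takes the value $x$ only finitely often on $[0,t_\xi]$. At all other points, with $s$, $\dot s$, $G$ and $\varrho$ evaluated at $A_t$,
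\begin{align*}
\frac d{dt}\big\{t^{m'}h(s)\varrho\big\}
&\le\big\{(m-G)h(s)+\dot s\,h'(s)\big\}\,t^{m'-1}\varrho\\
&\le\big\{(m-s)h(s)+2s\,h'(s)\big\}\,t^{m'-1}\varrho
=\big(\alpha-\ind\{s>x\}\big)\,t^{m'-1}\varrho .
\end{align*}
The second inequality is $(\dot s-2s)h'(s)\le(G-s)h(s)$, which follows from Lemma~\ref{ray} and \eqref{slope}. The last equality is \eqref{stein}.

The integral of the left side over $[0,t_\xi]$ is nonnegative, because $t^{m'}h(s)\varrho$ is nonnegative and vanishes at $t=0$. Integrating also over the unit directions $\xi$ gives $\eta(s>x)\le\alpha$. Since $L\le s$ by \eqref{Ldef}, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $x\ge\max(m,2)$ and put $\alpha=\Prob(\chi^2_m>x)$. We first note that $L$ is continuous on $\cP$. Indeed, if $e^{-\delta}A\le A'\le e^{\delta}A$ in the Loewner order, then the same relation holds between $A_J$ and $A'_J$. Hence $|s_J(A')-s_J(A)|\le2\delta d\sum_i\nu_i$ for all $J$.

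\emph{Step 1: conditioning.} Choose $J_0\in\cJ$ with $V^{J_0}=V$. Write $W=M+Y$, where $M=W_{J_0}$ and $Y$ lies in the space $\mathcal E=\{y:y^{J_0}=-y\}$ of odd symmetric block-diagonal matrices. If $\mathcal E=\{0\}$, then $L=0$ and we are done. Otherwise identify $\mathcal E$ with some $\R^q$.

By \eqref{invariance}, $\tr(V^{-1}Y)=0$. By \eqref{wishart}, the conditional density of $Y$ given $M$ is therefore proportional to $e^{\psi}$ on $\Omega$, where
\[
\psi(y)=\tfrac12\ell(M+y),\qquad\Omega=\{y\in\mathcal E:M+y\in\cP\}.
\]
Since $M-y=(M+y)^{J_0}$, the open convex set $\Omega$ is symmetric and bounded. The function $\psi$ is even and strictly concave, and $y\mapsto f(M+y)$ is odd by (R1).

Fix $M$ and $0<\beta<\beta'<1$, and put $K=\beta\overline\Omega$ and $K'=\beta'\overline\Omega$. Let $\mu_*$ be the probability measure on $K$ with density proportional to $e^\psi$. Let $\varphi$ be a continuous function on $\Omega$ with $0\le\varphi(y)\le\ind\{L(M+y)>x\}$. It suffices to prove
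\begin{equation}\label{suffices}
\int\varphi\,d\mu_*\le\alpha .
\end{equation}
Indeed, as $L$ is continuous, $\varphi$ can then increase to the indicator. We then let $\beta\to1$ and integrate over $M$.

\emph{Step 2: a continuous choice of modes.} Let $\cM$ consist of the probability measures $\mu\propto e^\psi\gamma$, where $\gamma$ is a log-concave probability measure on $K$, possibly of lower dimension. Log-concavity of measures is preserved by weak limits, by multiplication with log-concave functions and by convolution (Pr\'ekopa, 1973; Borell, 1974). The correspondence between $\gamma$ and $\mu$ is a homeomorphism. Hence $\cM$ satisfies the assumptions of Theorem~\ref{decomposition}.

For $\varepsilon>0$, the function
\[
\phi_\mu(y)=\int\exp\{-|y-z|^2/(2\varepsilon^2)\}\,\gamma(dz)
\]
is positive, smooth and log-concave in $y$, and it is jointly continuous in $(\mu,y)$. Thus $e^\psi\phi_\mu$ has a unique maximizer $c(\mu)$ on $K'$. This maximizer is continuous in $\mu$, and $c(\check\mu)=-c(\mu)$. Apply Theorem~\ref{decomposition} with $F(\mu)=f(M+c(\mu))$. It represents $\mu_*$ as a mixture of measures $\mu\in\cM$ for which $M+c(\mu)\in\cH$ and the affine hull $\mathcal A$ of the support has dimension at most $m$.

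\emph{Step 3: each such $\mu$ is close to a needle.} Write $c=c(\mu)$, and let $c'$ be the point nearest to $c$ in the convex hull of the support of $\mu$. For $z$ in the support, $|c-z|^2\ge|c-c'|^2+|c'-z|^2$. Hence $\phi_\mu(c)\le e^{-|c-c'|^2/(2\varepsilon^2)}\phi_\mu(c')$. Since $c$ maximizes $e^\psi\phi_\mu$,
\[
|c-c'|\le\kappa\varepsilon,\qquad\text{where }\kappa^2=2\big(\max_{K'}\psi-\min_{K'}\psi\big).
\]
Take $\varepsilon$ so small that $\kappa\varepsilon$ is less than the distance from $K$ to the boundary of $K'$. Then $c$ is an interior point of $K'$.

Let $e$ be the component of $c-c'$ orthogonal to $\mathcal A$, so that $c\in\mathcal A+e$ and $|e|\le\kappa\varepsilon$. Let $\eta$ be the probability measure on $(\mathcal A+e)\cap K'$ with density proportional to $e^\psi\phi_\mu$. Its translate by $M$ is a needle for $\cH$ with mode $M+c$. Lemma~\ref{needle} gives $\int\varphi\,d\eta\le\alpha$.

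On $\mathcal A+e$, the function $\phi_\mu$ is proportional to the density of $Z_\varepsilon=Z+e+\varepsilon\Xi$. Here $Z\sim\gamma$, and $\Xi$ is an independent standard normal vector in the direction space of $\mathcal A$. Consequently
\[
\int\varphi\,d\eta=\frac{\E\,(\varphi e^\psi\ind_{K'})(Z_\varepsilon)}{\E\,(e^\psi\ind_{K'})(Z_\varepsilon)},\qquad
\int\varphi\,d\mu=\frac{\E\,(\varphi e^\psi)(Z)}{\E\,e^{\psi(Z)}} .
\]
We have $|Z_\varepsilon-Z|\le\varepsilon(\kappa+|\Xi|)$, and $Z\in K$ stays away from the boundary of $K'$. On $K'$, the functions $\varphi$ and $e^\psi$ are uniformly continuous and $e^\psi$ is bounded away from zero. The two ratios therefore differ by at most a number $w(\varepsilon)$ that does not depend on $\mu$ and tends to zero with $\varepsilon$. Averaging over the mixture gives $\int\varphi\,d\mu_*\le\alpha+w(\varepsilon)$. Letting $\varepsilon\to0$ proves \eqref{suffices}.

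\emph{Step 4: the range of levels.} We have $\Prob(\chi^2_1>2)>0.15$. For $m\ge2$ the density of $\chi^2_m$ is log-concave, so $\Prob(\chi^2_m>m)\ge\exp(-1)$ by Gr\"unbaum's inequality (Lov\'asz and Vempala, 2007, Lemma~5.4). Thus $\chi^2_{m;1-\alpha}\ge\max(m,2)$ whenever $\alpha\le0.15$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{twosample} and~\ref{hotelling}]
In both examples, rescaling the variables within a group only reparametrizes $\cJ$. We may therefore replace each $W_i$ by $\widehat R_i$ in \eqref{Ldef}.

In example (a), the two blocks of $W_J$ are then $(\widehat R_1+D\widehat R_2D)/2$ and $D^{-1}(\widehat R_1+D\widehat R_2D)D^{-1}/2$. This gives $L=(n-d-2)\lambda$. For $d=2$ and $D=\operatorname{diag}(u,v)$,
\[
\frac{\det(\widehat R_1+D\widehat R_2D)}{\det D}=\frac{1-\widehat r_1^{\,2}}{uv}+uv(1-\widehat r_2^{\,2})+\frac uv+\frac vu-2\widehat r_1\widehat r_2 .
\]
Minimizing over $uv$ and $u/v$ gives the formula stated after Corollary~\ref{twosample}.

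In example (b), use the coordinates $Bx=(x_1-cx_2,\,x_1+cx_2,\,x_3,\dots,x_d)$. The reflection changes the sign of the first coordinate only. With $A=B\widehat RB^\top$ we get $s_J=(n-d-2)\log\{A_{11}(A^{-1})_{11}\}$. Here $A_{11}=1-2c\widehat\rho_{12}+c^2$. The first column of $B^{-1}$ is $\frac12(1,-1/c,0,\dots,0)^\top$, so $(A^{-1})_{11}=\frac14(\omega_{11}-2\omega_{12}/c+\omega_{22}/c^2)$.

Both corollaries now follow from Theorem~\ref{main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
(a) Fix $D$, put $A=D^{-1}\widehat R_1D^{-1}$, and let $e^{l_1}\ge\dots\ge e^{l_d}$ be the eigenvalues of $\widehat R_2^{-1}A$. The expression minimized in $\lambda$ equals $\sum_j2\log\cosh(l_j/2)$. Each term is nonnegative and at least $|l_j|-\log4$, so the sum is at least $l_1-l_d-\log16$. In terms of condition numbers,
\[
e^{l_1-l_d}\cond(\widehat R_2)\ge\cond(A)\ge A_{dd}(A^{-1})_{dd}=(\widehat R_1^{-1})_{dd}=:1/\zeta .
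\]
Hence $\lambda\ge-\log\zeta-\log(16\cond(\widehat R_2))$. The variable $\zeta$ is one minus a squared sample multiple correlation. Under $R_1=I_d$ it has the beta distribution with parameters $(n-d)/2$ and $(d-1)/2$, and it is independent of $\widehat R_2$. Restricting to an event of positive probability on which $\cond(\widehat R_2)$ is bounded, we obtain $c_0>0$ with
\[
\Prob(\lambda>y)\ge c_0e^{-(n-d)y/2}\qquad(y\ge0).
\]
Put $y=x/c$. Since $\Prob(\chi^2_{p_u}>x)=e^{-x/2+o(x)}$ and $(n-d)/c<1$, the claim follows.

(b) The quantity $\Delta(S_i,V_i)$ is twice the Kullback--Leibler divergence of $\mathcal N(0,S_i)$ from $\mathcal N(0,V_i)$. Under a centred bivariate normal law with correlation $\rho$, the two coordinates have the same sign with probability $\frac12+\frac1\pi\arcsin\rho$. Pinsker's inequality thus gives $\Delta(S_i,V_i)\ge4(\widehat r_i-r_i)^2/\pi^2$. By the Cauchy--Schwarz inequality,
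\[
\Lambda\ge\frac{4na}{\pi^2}\Big(\frac1a\sum_i\widehat r_i-\rho_0\Big)^2 .
\]
For $0<\rho_0<1$ the sample correlation satisfies $\E\,\widehat r_i<\rho_0$ (Hotelling, 1953). The law of large numbers completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{robust}]
The map $V\mapsto Cr$ is a submersion, so $\cH$ is a smooth submanifold of codimension $m$ in a regular exponential family. Under normality $\Upsilon$ is positive definite and equals the inverse efficient information for $r$. By classical likelihood theory (van der Vaart, 1998, Chapter~16), $\Lambda$ converges in law to $\chi^2_m$ under the null hypothesis and differs from the Wald statistic by $o_P(1)$. By \eqref{sandwich}, also $L=\Lambda+o_P(1)$. As the limit law is continuous, the three tests agree with probability tending to one. This carries over to contiguous alternatives, which proves (a). Part (b) follows from $\varphi_L\varphi_{WTS}\le\min(\varphi_L,\varphi_{WTS})$, Theorem~\ref{main} and the asymptotic level of $\varphi_{WTS}$.
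\end{proof}

\end{document}
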